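\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmpl}[thm]{Example}
\newtheorem{qstn}[thm]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\grad}{\nabla}
\newcommand{\W}{\mathscr{W}_{2}}
\newcommand{\Wc}{\overline{\mathscr{W}}_{2}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{abstract}
We prove that any two log-concave probability measures on $\R^n$ with covariance at most $\sigma^2\Id$ have a coupling $(X_0,X_1)$ for which the entropy of $(1-t)X_0+tX_1$ exceeds its linear interpolation by $c\sigma^{-2}t(1-t)\Var(X_0-X_1)$, where $c>0$ is universal. Thus, on such measures and modulo translations, every log-concave reference measure behaves as if it were positively curved. Neither symmetry nor strong log-concavity is assumed. The main step is an $L^2$ substitute for Caffarelli's contraction theorem, which also shows that the optimal coupling may be used when one endpoint is the standard Gaussian. The recent Kannan--Lov\'asz--Simonovits theorem is used to bound the Poincar\'e constant of one endpoint.

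We deduce Pr\'ekopa--Leindler, Brunn--Minkowski and HWI inequalities with a curvature term for this class of measures. We also show that two convex bodies with Brunn--Minkowski ratio $R$ have isotropic images at Wasserstein distance at most $C\sqrt{\log R}$, in every dimension. Finally, every log-concave probability measure satisfies a dimensional Logarithmic Sobolev inequality, with a constant governed by its covariance, on the log-concave densities that preserve its barycenter.
\end{abstract}

\title[Uniform convexity of entropy]{Uniform convexity of entropy between log-concave measures with bounded covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Curvature from entropy}
Let $\dd\nu=e^{-V}\dd x$ be a measure on $\R^n$. The relative entropy of a probability measure $\mu$ is
\[
D(\mu\Vert\nu)=-h(\mu)+\int V\dd\mu ,
\]
where $h$ is the Shannon--Boltzmann entropy. McCann (\cite{McCann}) proved that $h$ is concave along the displacement interpolations $\{\mu_t\}_{t\in[0,1]}$ of optimal transport. Hence a bound $\grad^2V\ge\kappa\Id$ gives
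\[
\frac{\dd^2}{\dd t^2}D(\mu_t\Vert\nu)\ge\kappa\,\W^2(\mu_0,\mu_1),
\]
where $\W$ is the Wasserstein distance. When the ``curvature'' $\kappa$ is positive, this implies reinforced Brunn--Minkowski inequalities, as well as the HWI, Logarithmic Sobolev and Talagrand inequalities (\cite{OV,Villani}). In this argument all of the curvature comes from the potential $V$.

Aishwarya and Rotem (\cite{AR}) exploited the fact that the entropy term can supply curvature too. If $\grad\theta_t$ is the velocity field, then $-\frac{\dd^2}{\dd t^2}h(\mu_t)=\int\Vert\grad^2\theta_t\Vert^2\dd\mu_t$. When the barycenters agree, a Poincar\'e inequality for $\mu_t$ bounds this from below by a multiple of $\W^2(\mu_0,\mu_1)$. In this way they raised the curvature of the standard Gaussian measure $\gamma$ from $1$ to $2$, together with a dimensional term, on the segments joining $\gamma$ to an even strongly log-concave measure. They asked whether the required Poincar\'e inequality holds between any two such measures (\cite[Question 1.6]{AR}). Aishwarya and Li (\cite{AL}) obtained the resulting entropy inequality by replacing the optimal coupling with another one. Han and Zhu (\cite{HZ}) then answered the question affirmatively, and Gozlan, Malamut and Waldspurger (\cite{GMW}) strengthened the answer to a Talagrand inequality for $\mu_t$.

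All of these results need the endpoints to be \emph{strongly} log-concave, and so they do not apply to uniform measures on convex bodies. General log-concave measures do satisfy a dimension-free Poincar\'e inequality, by the recent solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture (Theorem \ref{thm:kls}). But this cannot be applied to $\mu_t$. Displacement interpolation preserves neither log-concavity (\cite{SW}) nor, for general endpoints, the Poincar\'e inequality (\cite{GMW}).

Our main result is that the extra curvature is present nevertheless. For a random vector $X$ we write $\Var(X)=\E|X-\E X|^2$.

\begin{thm}\label{thm:main}
There is a universal constant $c_0>0$ with the following property. Let $\mu_0,\mu_1$ be log-concave probability measures on $\R^n$ with $\Cov(\mu_i)\le\sigma^2\Id$. Then there is a coupling $(X_0,X_1)$ of $\mu_0$ and $\mu_1$ such that $X_t=(1-t)X_0+tX_1$ satisfies
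\begin{equation}\label{eq:main}
h(X_t)\ge(1-t)h(X_0)+t\,h(X_1)+\frac{c_0}{2\sigma^2}\,t(1-t)\Var(X_0-X_1)
\end{equation}
for every $t\in[0,1]$.
\end{thm}

In particular, if the barycenters agree and $\grad^2V\ge\kappa\Id$ for some $\kappa\in\R$, then
\begin{equation}\label{eq:cd}
\begin{split}
D(X_t\Vert\nu)\le{}&(1-t)D(\mu_0\Vert\nu)+tD(\mu_1\Vert\nu)\\
&-\frac12\Big(\kappa+\frac{c_0}{\sigma^2}\Big)t(1-t)\,\E|X_0-X_1|^2 .
\end{split}
\end{equation}
So a single coupling raises the curvature of every reference measure by $c_0/\sigma^2$. The KLS theorem enters the proof only as a bound on the Poincar\'e constant $C_P(\mu_0)$. Without it, we obtain \eqref{eq:main} whenever $C_P(\mu_0)\le\sigma^2$ and $\Cov(\mu_1)\le\sigma^2\Id$. Examples \ref{ex:cov} and \ref{ex:lc} show that neither hypothesis on $\mu_1$ can be dropped.

The closest earlier estimate we know for general log-concave measures is due to Cordero-Erausquin (\cite{CE}). He bounded the entropic remainder in the transport inequality by a transport cost of the form $\min\{|x-y|^2,|x-y|\}$. As he points out, the linear growth gives only order $\sqrt n$ for product measures, where the true remainder has order $n$. Inequality \eqref{eq:main} is quadratic at all distances, and has the right order for products.

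\subsection{Convexity along optimal transport}
The strongly log-concave results of \cite{AR,AL} rest on Caffarelli's contraction theorem. The Brenier map from $\gamma$ to a general log-concave measure need not be Lipschitz. We show that its large eigenvalues can still be truncated at a bounded cost. For a symmetric matrix $H$ with eigenvalues $\lambda_1,\dots,\lambda_n$, set
\[
\N(H)=\sum_{i=1}^n\min\{(\lambda_i-1)^2,1\}.
\]
Below, $\Vert\cdot\Vert$ is the Hilbert--Schmidt norm, and $\Wc$ is the Wasserstein distance after both barycenters have been moved to the origin.

\begin{thm}\label{thm:brenier}
Let $\dd\mu_0=e^{-V}\dd x$ be a probability measure with $V:\R^n\to\R$ smooth. Assume that $\grad^2V\le\beta\Id$ and $C_P(\mu_0)\le2/\beta$ for some $\beta>0$. Let $\mu_1$ be a log-concave probability measure with $\Cov(\mu_1)\le\sigma^2\Id$. Then the Brenier map $T$ from $\mu_0$ to $\mu_1$ belongs to $W^{1,2}_{\mathrm{loc}}$, and
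\begin{equation}\label{eq:truncation}
\int\Vert\grad T-\Id\Vert^2\dd\mu_0\le C(1+\beta\sigma^2)\int\N(\grad T)\dd\mu_0 .
\end{equation}
Moreover, the displacement interpolation satisfies
\begin{equation}\label{eq:geodesic}
-\frac{\dd^2}{\dd t^2}h(\mu_t)\ge\frac{c}{\beta^{-1}+\sigma^2}\,\Wc^2(\mu_0,\mu_1),\qquad 0<t<1.
\end{equation}
\end{thm}

The hypothesis on $\mu_0$ holds for $\gamma$. More importantly, it holds for any measure with a Poincar\'e inequality once enough Gaussian noise has been added, and this is how Theorem \ref{thm:main} is proved. We do not know whether the optimal coupling itself satisfies \eqref{eq:main} for all log-concave endpoints.

\subsection{Brunn--Minkowski inequalities with a curvature term}
Applying \eqref{eq:main} to densities and to sets gives the following.

\begin{cor}\label{cor:PL}
Let $0<t<1$ and put $a=c_0t(1-t)/(2\sigma^2)$.
\begin{enumerate}
\item Let $f_0,f_1$ be log-concave probability densities with the same barycenter and with covariance at most $\sigma^2\Id$. If $u$ is measurable and
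\[
u((1-t)x+ty)\ge e^{-a|x-y|^2}f_0(x)^{1-t}f_1(y)^t\qquad\text{for all }x,y,
\]
then $\int u\ge1$.
\item Let $\nu$ be a log-concave measure, and let $K_0,K_1$ be convex bodies of positive measure. If the normalized restrictions $\nu_{K_0},\nu_{K_1}$ have covariance at most $\sigma^2\Id$, then
\[
\nu((1-t)K_0+tK_1)\ge\nu(K_0)^{1-t}\nu(K_1)^t\exp\big(a\,\Wc^2(\nu_{K_0},\nu_{K_1})\big).
\]
\end{enumerate}
\end{cor}

The covariance assumption disappears if each measure is put in its own isotropic position. The normalization of $\nu_{K_0}$ in the next statement can always be arranged by an affine map.

\begin{thm}\label{thm:affine}
Let $\nu$ be a log-concave measure, let $K_0,K_1$ be convex bodies of positive measure, and set
\[
R=\frac{\nu\big(\frac12K_0+\frac12K_1\big)}{\sqrt{\nu(K_0)\nu(K_1)}} .
\]
Suppose that $\nu_{K_0}$ is isotropic. Let $b$ and $A$ be the barycenter and covariance of $\nu_{K_1}$, let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, and let $\widehat\nu_{K_1}$ be the image of $\nu_{K_1}$ under $x\mapsto A^{-1/2}(x-b)$. Then
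\begin{equation}\label{eq:affine}
\W^2(\nu_{K_0},\widehat\nu_{K_1})+\sum_{j=1}^n\min\{\log^2\alpha_j,|\log\alpha_j|\}\le C\log R .
\end{equation}
\end{thm}

Each of the two terms can have order $\log R$ (Example \ref{ex:sharp}). Estimates of this type were introduced, for the Lebesgue measure, by Eldan and Klartag. For isotropic $K_0$ they proved $\Wc(\nu_{K_0},\nu_{K_1})\le Cn^{1/4}\sqrt{\sigma_n}R^{5/2}$, where $\sigma_n$ is the thin-shell constant, and left open the optimal power of $n$ (\cite[Theorem 1.2]{EK}). Since $A\le CR^4\Id$ by \cite[Corollary 2.4]{EK}, Corollary \ref{cor:PL} replaces their bound by $CR^2\sqrt{\log R}$. Theorem \ref{thm:affine} shows that the remaining power of $R$ is due to a linear map alone.

\subsection{Functional inequalities}
Let $I(\mu\Vert\nu)$ denote the relative Fisher information. As in \cite{OV,AR}, convexity of entropy leads to three families of inequalities. Here the reference measure needs no curvature of its own.

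\begin{cor}[An HWI inequality]\label{cor:HWI}
Let $\nu,\mu_0,\mu_1$ be log-concave probability measures with $D(\mu_i\Vert\nu)<\infty$. If $\mu_0,\mu_1$ have the same barycenter and covariance at most $\sigma^2\Id$, then
\[
D(\mu_0\Vert\nu)-D(\mu_1\Vert\nu)\le\frac32\W(\mu_0,\mu_1)\sqrt{I(\mu_0\Vert\nu)}-\frac{c_0}{2\sigma^2}\W^2(\mu_0,\mu_1).
\]
\end{cor}

In the next result $\mu$ need not be log-concave, and the KLS theorem is not used.

\begin{thm}[A Talagrand inequality]\label{thm:talagrand}
Let $\nu$ be a log-concave probability measure with $\Cov(\nu)\le\sigma^2\Id$. Let $\mu$ be a probability measure with the same barycenter, with $C_P(\mu)\le\sigma^2$ and $D(\mu\Vert\nu)<\infty$. Then
\[
\W^2(\mu,\nu)\le C\sigma^2D(\mu\Vert\nu)\qquad\text{and}\qquad D(\mu\Vert\nu)\le C\sigma^2I(\mu\Vert\nu).
\]
\end{thm}

Finally, it was shown in \cite{AR} that $2n(e^{2D(\mu\Vert\gamma)/n}-1)\le I(\mu\Vert\gamma)$ when $\frac{\dd\mu}{\dd\gamma}$ is even and log-concave. Up to the constant, this holds for every log-concave reference measure, with no assumption on the covariance of $\mu$.

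\begin{thm}[A Logarithmic Sobolev inequality]\label{thm:LSI}
Let $\nu$ be a log-concave probability measure on $\R^n$ with $\Cov(\nu)\le\sigma^2\Id$. Let $\mu$ be a probability measure with the same barycenter and with a log-concave density with respect to $\nu$. Then
\[
2D(\mu\Vert\nu)\le n\Big(e^{\frac2nD(\mu\Vert\nu)}-1\Big)\le C\sigma^2I(\mu\Vert\nu).
\]
\end{thm}

For comparison, an unrestricted Logarithmic Sobolev inequality requires $\nu$ to be subgaussian, and a recent preprint (\cite{OAI}) shows that for log-concave $\nu$ this suffices, with a dimension-free constant. Theorems \ref{thm:talagrand} and \ref{thm:LSI} allow exponential tails. For $\nu=\gamma$, a Poincar\'e assumption on $\mu$ was used by Fathi, Indrei and Ledoux (\cite{FIL}) to improve the Logarithmic Sobolev constant.

Section \ref{sec:background} collects the results we quote and outlines the argument. Theorem \ref{thm:brenier} is proved in Section \ref{sec:brenier}, and Theorem \ref{thm:main} in Section \ref{sec:main}. The geometric and functional consequences follow in Sections \ref{sec:BM} and \ref{sec:functional}.

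\subsection*{Notation and conventions}
\begin{itemize}
\item The letters $c,C$ denote positive universal constants, which may change from line to line.
\item A \emph{log-concave measure} has a density $e^{-V}$, with $V:\R^n\to\R\cup\{+\infty\}$ convex and lower semicontinuous. It is \emph{strongly log-concave} if $V-|x|^2/2$ is convex. A probability measure is \emph{isotropic} if it is centered with covariance $\Id$.
\item $C_P(\mu)$ is the best constant in $\Var_\mu(f)\le C_P(\mu)\int|\grad f|^2\dd\mu$ for locally Lipschitz $f$. If it is finite, then $\mu$ has finite moments of all orders.
\item If $\dd\mu=f\dd\nu$, then $I(\mu\Vert\nu)=\int|\grad f|^2/f\dd\nu$ when $f$ is $W^{1,1}_{\mathrm{loc}}$ in the interior of the support of $\nu$. Otherwise it is $+\infty$.
\item We write $\eta\preceq\mu$ if $\int\psi\dd\eta\le\int\psi\dd\mu$ for all lower semicontinuous convex $\psi$. Then the barycenters agree and $\Cov(\eta)\le\Cov(\mu)$.
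\item Entropies of random vectors are those of their laws, and $h(X|Y)$ is the conditional entropy.
\end{itemize}

\section{Background and an outline of the method}\label{sec:background}

Let $\mu_0,\mu_1$ be probability measures with finite second moments, with $\mu_0$ absolutely continuous. The optimal coupling is induced by the \emph{Brenier map} $T=\grad\phi$, where $\phi$ is convex, and the displacement interpolation is $\mu_t=((1-t)\Id+tT)_\#\mu_0$. The map $T\in L^2(\mu_0)$ depends continuously on $\mu_1$ in the metric $\W$, and optimal couplings can be chosen measurably in a parameter (\cite[Chapter 5]{Villani}). This justifies the conditional constructions below.

The measure $\mu_1$ is absolutely continuous if and only if $\det\grad T>0$ $\mu_0$-almost everywhere. In that case, if $h(\mu_0)$ is finite,
\begin{equation}\label{eq:cov}
h(\mu_1)=h(\mu_0)+\int\log\det\grad T\dd\mu_0
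\end{equation}
(\cite{McCann}, \cite[Lemma 5.5.3]{AGS}). We use \eqref{eq:cov} together with the following computation.

\begin{lem}\label{lem:logdet}
Let $H,G_0,G_1$ be positive-definite matrices with $G_0,G_1\le\Id$. For $t\in[0,1]$,
\begin{align*}
-\frac{\dd^2}{\dd t^2}\log\det((1-t)\Id+tH)&\ge\frac14\N(H),\\
-\frac{\dd^2}{\dd t^2}\log\det((1-t)G_0+tG_1)&\ge\Vert G_0-G_1\Vert^2 .
\end{align*}
\end{lem}

\begin{proof}
In the first line, an eigenvalue $\lambda$ of $H$ contributes
\[
\frac{(\lambda-1)^2}{(1-t+t\lambda)^2}\ge\frac{(\lambda-1)^2}{\max\{1,\lambda\}^2}\ge\frac14\min\{(\lambda-1)^2,1\}.
\]
In the second, the left side equals $\Vert G_t^{-1/2}(G_1-G_0)G_t^{-1/2}\Vert^2$, where $G_t=(1-t)G_0+tG_1\le\Id$.
\end{proof}

We need Caffarelli's regularity and contraction theorems in the following forms.

\begin{thm}[\cite{Caffarelli,CP,CEF}]\label{thm:caff}
If $\mu_0=e^{-V}\dd x$ and $\mu_1=e^{-U}\dd x$ with $V,U:\R^n\to\R$ smooth, then the Brenier map is a smooth diffeomorphism of $\R^n$. If also $\grad^2V\le\Id$ and $\grad^2U\ge\varepsilon\Id$ with $\varepsilon>0$, then it is $\varepsilon^{-1/2}$-Lipschitz. The Brenier map from $\gamma$ to any strongly log-concave probability measure is $1$-Lipschitz.
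\end{thm}

Part (1) of the next theorem is the KLS theorem, which we quote from \cite[Theorem 1.1]{BKL} (see also \cite{BK}). Part (2) is the slicing theorem of Klartag and Lehec (\cite{KL}), combined with the bound $h(\mu)\ge-\log\Vert\frac{\dd\mu}{\dd x}\Vert_\infty$.

\begin{thm}\label{thm:kls}
Let $\mu$ be a log-concave probability measure on $\R^n$.
\begin{enumerate}
\item If $\Cov(\mu)\le\sigma^2\Id$, then $C_P(\mu)\le C\sigma^2$.
\item $h(\mu)\ge\frac12\log\det\Cov(\mu)-Cn$.
\end{enumerate}
\end{thm}

In the other direction, $h(\mu)\le\frac12\log\det(2\pi e\Cov(\mu))$ holds for every $\mu$.

Next we recall the effect of Gaussian noise. Let $X\sim\mu$ and $Z\sim\gamma$ be independent, and let $e^{-V}$ be the density of $Y=X+Z$. The law of $X$ given $Y=y$ is $\dd\mu_y\propto e^{-|x-y|^2/2}\dd\mu$. The function $V$ is smooth, and differentiation under the integral gives
\begin{equation}\label{eq:tweedie}
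\int x\dd\mu_y=y-\grad V(y),\qquad\Cov(\mu_y)=\Id-\grad^2V(y).
\end{equation}
Since Poincar\'e constants are subadditive under convolution, we have
\begin{equation}\label{eq:smoothing}
\grad^2V\le\Id,\qquad C_P(\mu*\gamma)\le C_P(\mu)+1 .
\end{equation}
If $\mu$ is log-concave, then $V$ is convex and every $\mu_y$ is strongly log-concave.

\begin{lem}\label{lem:ibp}
Let $\dd\eta=e^{-V}\dd x$ be a probability measure with $V$ smooth and $\grad^2V\le\Id$. Then $\int(\partial_\theta V)^2\dd\eta\le1$ for every unit vector $\theta$. If $F\in L^2(\eta)$ is a smooth vector field with $\dv F\ge0$, then
\[
\int\dv F\dd\eta=\int\langle F,\grad V\rangle\dd\eta .
\]
\end{lem}

\begin{proof}
Take smooth compactly supported functions $0\le\chi_r\uparrow1$ with $|\grad\chi_r|\le C/r$, and put $a_r=\int\chi_r^2(\partial_\theta V)^2\dd\eta$. Integration by parts gives
\[
a_r=\int\big(\chi_r^2\,\partial_{\theta\theta}V+2\chi_r\,\partial_\theta\chi_r\,\partial_\theta V\big)\dd\eta\le1+\frac Cr\sqrt{a_r},
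\]
and the first claim follows as $r\to\infty$. For the second, let $r\to\infty$ in $\int\chi_r\dv F\dd\eta=\int\langle F,\chi_r\grad V-\grad\chi_r\rangle\dd\eta$.
\end{proof}

We can now describe the argument. The Poincar\'e inequality of $\mu_0$ bounds $\Wc^2(\mu_0,\mu_1)$ by $\int\Vert\grad T-\Id\Vert^2\dd\mu_0$, but entropy only provides the truncated quantity $\N(\grad T)$. To close this gap we apply the Poincar\'e inequality a second time, to the part of the matrix $\grad T$ that carries the large eigenvalues. The Monge--Amp\`ere equation bounds the gradient of that part by its own size, with a factor $\beta/3$. The estimate therefore closes when $\beta C_P(\mu_0)\le2$.

For general endpoints we first add Gaussian noise, so that this condition holds by \eqref{eq:smoothing}, and couple the noisy vectors optimally. The conditional laws are strongly log-concave, and we couple them using Caffarelli's theorem.

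\section{Convexity of entropy along optimal transport}\label{sec:brenier}

In this section we prove Theorem \ref{thm:brenier}. After dilating both measures by $\sqrt\beta$, we may assume that $\beta=1$. Until the last step of the proof we also assume that
\begin{equation}\label{eq:regular}
\dd\mu_1=e^{-U}\dd x,\qquad U\text{ smooth},\qquad\grad^2U\ge\varepsilon\Id\ \text{ for some }\varepsilon>0 .
\end{equation}
By Theorem \ref{thm:caff}, $T=\grad\phi$ is then a diffeomorphism, and $H=\grad^2\phi$ is smooth, positive-definite and bounded.

We use the operator
\[
L\psi=\tr(H^{-1}\grad^2\psi)-\langle\grad U(T),\grad\psi\rangle
\]
and the identity \eqref{eq:LH} below, which come from the work of Kolesnikov (\cite{Kol1,Kol2}). The idea of combining such an identity with a Poincar\'e inequality for the entries of the Hessian, and with the symmetry of third derivatives, appears for moment maps in \cite{CK,Letwin}. Here we need it for a Brenier map, and in a form that involves only the large eigenvalues.

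The Monge--Amp\`ere equation reads $\log\det H=U(T)-V$. Thus $e^{-V}H^{-1}$ is $e^{-U(T)}$ times the cofactor matrix of $H$, whose rows are divergence-free. It follows that
\begin{equation}\label{eq:Lsym}
\int\omega\,L\psi\dd\mu_0=-\int\langle H^{-1}\grad\omega,\grad\psi\rangle\dd\mu_0
\end{equation}
for smooth $\omega,\psi$ with $\omega$ compactly supported. Differentiating the equation twice gives, entry by entry,
\begin{equation}\label{eq:LH}
LH=Q+H\,\grad^2U(T)\,H-\grad^2V\ge Q-\Id,
\end{equation}
where $Q_{ij}=\tr(H^{-1}\partial_iH\,H^{-1}\partial_jH)$ and the inequality is between symmetric matrices.

Fix two smooth functions on $(0,\infty)$:
\begin{itemize}
\item $g(\lambda)=\lambda^2\zeta(\lambda)$, where $\zeta$ is nondecreasing, vanishes on $(0,2]$, and equals $1$ on $[3,\infty)$;
\item $f$, which vanishes on $(0,27]$ and satisfies $0\le f'\le1$, with $f'=1$ on $[28,\infty)$.
\end{itemize}
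Then $0\le f(\lambda)\le\lambda\le f(\lambda)+28$, and so
\begin{equation}\label{eq:fg}
g(\lambda)\le\frac54f(\lambda)^2+5\cdot28^2\,\mathbf 1_{\{\lambda>2\}} .
\end{equation}

Pointwise computations will be made in an orthonormal basis in which $H$ is diagonal at the given point, with eigenvalues $\lambda_i$. Write $g[a,b]=\frac{g(a)-g(b)}{a-b}$, with $g[a,a]=g'(a)$. In such a basis, the formula for the derivative of a matrix function (\cite[Theorem V.3.3]{Bhatia}) reads
\[
(\partial_k\,g(H))_{ij}=g[\lambda_i,\lambda_j]\,\phi_{ijk},
\]
and likewise for $f$. Define
\begin{align*}
\mathcal E&=\tr(g(H)Q)+\sum_{k,l}(H^{-1})_{kl}\tr\big(\partial_k g(H)\,\partial_lH\big)\\
&=\sum_{i,j,k}\left(\frac{g(\lambda_i)}{\lambda_j\lambda_k}+\frac{g[\lambda_i,\lambda_j]}{\lambda_k}\right)\phi_{ijk}^2 .
\end{align*}
Every term of the last sum is nonnegative.

\begin{lem}\label{lem:energy}
We have $\int\mathcal E\dd\mu_0\le\int\tr g(H)\dd\mu_0$.
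\end{lem}

\begin{proof}
Let $\chi=\chi_r\circ T$, with $\chi_r$ as in the proof of Lemma \ref{lem:ibp}. This function has compact support. Since $H$ is bounded,
\[
\langle H^{-1}\grad\chi,\grad\chi\rangle=\langle H\,\grad\chi_r(T),\grad\chi_r(T)\rangle\le\frac M{r^2}
\qquad\text{and}\qquad\tr(Hg(H))\le M
\]
for some finite $M$ independent of $r$. Take the trace of \eqref{eq:LH} against the positive semidefinite matrix $\chi^2g(H)$, integrate, and use \eqref{eq:Lsym}. We get
\[
\int\chi^2\mathcal E\dd\mu_0\le\int\tr g(H)\dd\mu_0-2\int\chi\,\langle H^{-1}\grad\chi,w\rangle\dd\mu_0,
\]
where $w_k=\tr(g(H)\partial_kH)$. By the Cauchy--Schwarz inequality,
\[
\langle H^{-1}w,w\rangle=\sum_k\frac1{\lambda_k}\Big(\sum_ig(\lambda_i)\phi_{iik}\Big)^2
\le\Big(\sum_i\lambda_ig(\lambda_i)\Big)\sum_{i,k}\frac{g(\lambda_i)}{\lambda_i\lambda_k}\phi_{iik}^2\le M\mathcal E .
\]
Hence the finite number $a_r=\int\chi^2\mathcal E\dd\mu_0$ satisfies $a_r\le\int\tr g(H)\dd\mu_0+\frac{2M}r\sqrt{a_r}$. Let $r\to\infty$.
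\end{proof}

\begin{lem}\label{lem:three}
At every point, $\sum_k\Vert\partial_kf(H)\Vert^2\le\frac13\mathcal E$.
\end{lem}

\begin{proof}
The left side is $\sum_{i,j,k}f[\lambda_i,\lambda_j]^2\phi_{ijk}^2$. The divided difference lies in $[0,1]$, and it vanishes unless $\max\{\lambda_i,\lambda_j\}>27$. Since $\phi_{ijk}$ is symmetric in its three indices, $\mathcal E=\sum_{i,j,k}m(\lambda_i,\lambda_j,\lambda_k)\phi_{ijk}^2$, where
\[
m(x,y,z)=\frac13\left(\frac{g(x)}{yz}+\frac{g(y)}{zx}+\frac{g(z)}{xy}\right)+\frac13\left(\frac{g[x,y]}z+\frac{g[y,z]}x+\frac{g[z,x]}y\right).
\]
So it is enough to show that $m(x,y,z)\ge3$ when $x\ge y\ge z>0$ and $x>27$.

If $z\ge3$, then $g$ is the square function on $[z,x]$, and the arithmetic--geometric mean inequality gives
\[
m(x,y,z)=\frac{x^3+y^3+z^3}{3xyz}+\frac13\left(\frac{x+y}z+\frac{y+z}x+\frac{z+x}y\right)\ge1+2 .
\]
If $z<3$, note that $g(x)=x^2$ and $g(y)\le y^2$ imply $g[x,y]\ge x+y$. Hence $m(x,y,z)\ge\frac x{3z}\ge3$.
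\end{proof}

The covariance of $\mu_1$ enters only through the next lemma.

\begin{lem}\label{lem:mean}
We have $\int H\dd\mu_0\le\sigma\Id$.
\end{lem}

\begin{proof}
Let $b$ be the barycenter of $\mu_1$ and let $|\theta|=1$. Lemma \ref{lem:ibp}, applied to $F=\langle T-b,\theta\rangle\theta$, gives
\[
\int\langle H\theta,\theta\rangle\dd\mu_0=\int\langle T-b,\theta\rangle\,\partial_\theta V\dd\mu_0\le\langle\Cov(\mu_1)\theta,\theta\rangle^{1/2}\le\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brenier}]
First assume \eqref{eq:regular}. Consider the finite quantities
\[
S=\int\Vert f(H)\Vert^2\dd\mu_0,\qquad N=\int\#\{i:\lambda_i>2\}\dd\mu_0\le\int\N(H)\dd\mu_0 .
\]
Since $0\le f(H)\le H$, Lemma \ref{lem:mean} and the Cauchy--Schwarz inequality give
\[
\Big\Vert\int f(H)\dd\mu_0\Big\Vert^2\le\sigma\int\tr f(H)\dd\mu_0\le\sigma\sqrt{NS}.
\]
Apply the Poincar\'e inequality of $\mu_0$ to each entry of $f(H)$. By Lemmas \ref{lem:three} and \ref{lem:energy}, and then by \eqref{eq:fg},
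\[
S\le\sigma\sqrt{NS}+\frac23\int\tr g(H)\dd\mu_0\le\sigma\sqrt{NS}+\frac56S+CN .
\]
Therefore $S\le C(1+\sigma^2)N$. As $(\lambda-1)^2\le2f(\lambda)^2+C\min\{(\lambda-1)^2,1\}$ for all $\lambda>0$, this proves \eqref{eq:truncation}. The Poincar\'e inequality for the coordinates of $T(x)-x$ then gives
\begin{equation}\label{eq:WN}
\Wc^2(\mu_0,\mu_1)\le C(1+\sigma^2)\int\N(H)\dd\mu_0 .
\end{equation}

Now let $\mu_1$ be a general log-concave probability measure. The probability measures $\mu_1^\varepsilon$ proportional to $e^{-\varepsilon|x|^2/2}(\mu_1*N(0,\varepsilon\Id))$ satisfy \eqref{eq:regular} and converge weakly to $\mu_1$. For log-concave measures this implies almost everywhere convergence of the densities, under a common exponential bound (\cite{CS}). So the moments and the entropies converge too.

The Brenier maps $T_\varepsilon$ thus converge to $T$ in $L^2(\mu_0)$. Their derivatives $H_\varepsilon$ are bounded in $L^2(\mu_0)$, by \eqref{eq:truncation} and $\N\le n$. Hence $T\in W^{1,2}_{\mathrm{loc}}$, and $H_\varepsilon\to H=\grad T$ weakly in $L^2(\mu_0)$.

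We claim that $H_\varepsilon\to H$ in measure. By \eqref{eq:cov}, $\int\log\det H_\varepsilon\dd\mu_0\to\int\log\det H\dd\mu_0$. The functional $G\mapsto\int\log\det G\dd\mu_0$ is concave on positive semidefinite fields in $L^2(\mu_0)$. It is upper semicontinuous by Fatou's lemma, and hence weakly upper semicontinuous. It follows that
\[
\limsup_{\varepsilon\to0}\int\Big(\log\det\frac{H+H_\varepsilon}2-\frac12\log\det H-\frac12\log\det H_\varepsilon\Big)\dd\mu_0\le0 .
\]
The integrand is $\sum_i\log\frac{1+\rho_i}{2\sqrt{\rho_i}}$, where the $\rho_i$ are the eigenvalues of $H^{-1/2}H_\varepsilon H^{-1/2}$. It is nonnegative, and it is small only when all $\rho_i$ are close to $1$. This proves the claim. Fatou's lemma and bounded convergence now extend \eqref{eq:truncation} and \eqref{eq:WN} to $\mu_1$.

Finally, \eqref{eq:cov} gives $h(\mu_t)=h(\mu_0)+\int\log\det((1-t)\Id+tH)\dd\mu_0$. This function is continuous on $[0,1]$, and it may be differentiated under the integral on $(0,1)$. So \eqref{eq:geodesic} follows from Lemma \ref{lem:logdet} and \eqref{eq:WN}.
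\end{proof}

\section{Convexity of entropy between arbitrary log-concave endpoints}\label{sec:main}

We turn to Theorem \ref{thm:main}. Its statement is unchanged if either measure is translated, or if both measures and $\sigma$ are dilated together. By Theorem \ref{thm:kls}(1), it therefore suffices to prove \eqref{eq:main} with $\sigma=1$ for centered log-concave measures satisfying
\begin{equation}\label{eq:normal}
C_P(\mu_0)\le1,\qquad\Cov(\mu_1)\le\Id .
\end{equation}

The coupling is built in two steps. Let $e^{-V_i}$ be the density of $\mu_i*\gamma$, and let $T$ be the Brenier map from $\mu_0*\gamma$ to $\mu_1*\gamma$, which is a smooth diffeomorphism. Put
\[
Y_0\sim\mu_0*\gamma,\qquad Y_1=T(Y_0),\qquad H=\grad T(Y_0).
\]
Next, let $S_{i,y}$ be the Brenier map from $\gamma$ to the strongly log-concave probability measure proportional to $e^{-|x-y|^2/2}\dd\mu_i(x)$. Take $\xi\sim\gamma$ independent of $Y_0$, and put
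\[
X_i=S_{i,Y_i}(\xi),\qquad G_i=\grad S_{i,Y_i}(\xi),\qquad Z_i=Y_i-X_i .
\]
Given $Y_0$, this is the coupling of \cite{AL}, which has a precursor in \cite{CFP}. By construction $(X_i,Z_i)$ has law $\mu_i\otimes\gamma$ for each $i$. By Theorem \ref{thm:caff}, $0<G_i\le\Id$ almost surely.

We will compare both sides of \eqref{eq:main} with
\[
P=\E\Vert H-\Id\Vert^2,\qquad P'=\E\Vert G_0-G_1\Vert^2 .
\]

\begin{lem}\label{lem:gain}
For $t\in[0,1]$,
\[
h(X_t)-(1-t)h(X_0)-t\,h(X_1)\ge c\,t(1-t)(P+P').
\]
\end{lem}

\begin{proof}
Define $Y_t,Z_t,G_t$ by linear interpolation, and let $\Psi(t)=h(X_t,Y_t)$. The vector $Y_t$ is an injective function of $Y_0$. Given $Y_0$, the vector $X_t$ is the image of $\xi$ under the gradient of a convex function. The chain rule and \eqref{eq:cov} thus give
\begin{align*}
\Psi(t)&=h(Y_t)+h(X_t|Y_0)\\
&=h(Y_0)+\E\log\det((1-t)\Id+tH)+h(\gamma)+\E\log\det G_t .
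\end{align*}
By Lemma \ref{lem:logdet},
\[
\Psi(t)-(1-t)\Psi(0)-t\Psi(1)\ge\frac{t(1-t)}2\Big(\frac14\E\N(H)+P'\Big).
\]
By \eqref{eq:smoothing} and \eqref{eq:normal}, Theorem \ref{thm:brenier} applies to $T$ with $\beta=1$ and $\sigma^2=2$. So $\E\N(H)\ge cP$.

It remains to pass to the marginal. Since $\E|Z_t|^2\le n$,
\[
\Psi(t)=h(X_t,Z_t)\le h(X_t)+h(Z_t)\le h(X_t)+h(\gamma),
\]
and equality holds throughout at $t=0$ and $t=1$.
\end{proof}

\begin{lem}\label{lem:cost}
We have $\E|X_0-X_1|^2\le6P+3P'$.
\end{lem}

\begin{proof}
Write $\bar X_i=X_i-\E[X_i|Y_0]$ and $\Delta=\bar X_0-\bar X_1$, and set $u=\grad V_0(Y_0)-\grad V_1(Y_1)$. By \eqref{eq:tweedie},
\begin{equation}\label{eq:split}
\E|X_0-X_1|^2=\E|\Delta|^2+\E|Y_0-Y_1-u|^2 .
\end{equation}
The Gaussian Poincar\'e inequality in the variable $\xi$ gives $\E|\Delta|^2\le P'$. The Poincar\'e inequality of $\mu_0*\gamma$ gives $\E|Y_0-Y_1|^2\le2P$.

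To bound $u$, let $B_i=\grad^2V_i(Y_i)\ge0$. Apply Lemma \ref{lem:ibp} to the fields $\grad V_0$ and $\grad V_1\circ T$ under $\mu_0*\gamma$, and to the fields $\grad V_1$ and $\grad V_0\circ T^{-1}$ under $\mu_1*\gamma$. All four have nonnegative divergence. We obtain $\E|\grad V_i(Y_i)|^2=\E\tr B_i$ and
\[
\E\langle\grad V_0(Y_0),\grad V_1(Y_1)\rangle=\E\tr(B_1H)=\E\tr(B_0H^{-1}).
\]
Since $\Id-H^{-1}\le H-\Id$, it follows that
\begin{equation}\label{eq:score}
\begin{split}
\E|u|^2&=\E\tr\big(B_0(\Id-H^{-1})+B_1(\Id-H)\big)\\
&\le\E\tr\big((B_0-B_1)(H-\Id)\big).
\end{split}
\end{equation}

By \eqref{eq:tweedie}, $\Id-B_i$ is the conditional covariance of $\bar X_i$ given $Y_0$. Hence
\[
B_1-B_0=\E[\Delta\otimes\bar X_0|Y_0]+\E[\bar X_1\otimes\Delta|Y_0].
\]
If a centered vector $X$ has covariance at most $\Id$, then $|\E[\omega X]|^2\le\E\omega^2$ for every scalar random variable $\omega$. Applying this conditionally to the coordinates of $\Delta$ gives $\Vert B_0-B_1\Vert^2\le4\E[\,|\Delta|^2\,|Y_0]$.

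So \eqref{eq:score} yields $\E|u|^2\le2\sqrt{PP'}\le P+P'$. The right side of \eqref{eq:split} is therefore at most $P'+4P+2(P+P')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After the reduction to \eqref{eq:normal}, combine Lemmas \ref{lem:gain} and \ref{lem:cost}.
\end{proof}

\begin{exmpl}\label{ex:cov}
A bound on one covariance is not enough. On $\R$, take $\mu_0=\gamma$ and $\mu_1=N(0,r^2)$. For every coupling,
\[
h(X_{1/2})-\tfrac12h(X_0)-\tfrac12h(X_1)\le\log\frac{1+r}{2\sqrt r},\qquad\Var(X_0-X_1)\ge(r-1)^2,
\]
and we may let $r\to\infty$. Letting $r\to1$ instead shows that $c_0\le1$.
\end{exmpl}

\begin{exmpl}\label{ex:lc}
Log-concavity of one endpoint is not enough. On $\R$, take $\mu_0=\gamma$ and $\mu_1=(1-p)\gamma+pN(0,1/p)$, which has variance $2-p$. Every coupling has $\Var(X_0-X_1)\ge(\sqrt{2-p}-1)^2$. Given the component from which $X_1$ is drawn, the second moment of $X_{1/2}$ is at most $1/(1-p)$ or $1/p$ respectively. Hence $h(X_{1/2})\le h(\gamma)+o(1)$ as $p\to0$, while $h(\mu_1)\ge h(\gamma)$.
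\end{exmpl}

Our argument leaves the following question open.

\begin{qstn}
Does \eqref{eq:main} hold for the optimal coupling of any two log-concave probability measures with covariance at most $\sigma^2\Id$, with some universal constant?
\end{qstn}

\section{Applications to Brunn--Minkowski inequalities}\label{sec:BM}

As in \cite{AR}, we pass from entropy to sets by the variational principle: if $X$ takes values in $K$, then $D(X\Vert\nu)\ge-\log\nu(K)$, with equality for $X\sim\nu_K$. Let $\nu$ be log-concave. Since its potential is convex, every coupling of $\nu_{K_0}$ and $\nu_{K_1}$ satisfies
\begin{equation}\label{eq:sets}
\log\frac{\nu((1-t)K_0+tK_1)}{\nu(K_0)^{1-t}\nu(K_1)^t}\ge h(X_t)-(1-t)h(X_0)-t\,h(X_1).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:PL}]
Part (2) follows from \eqref{eq:sets} and Theorem \ref{thm:main}, because $\Var(X_0-X_1)\ge\Wc^2(\nu_{K_0},\nu_{K_1})$. For part (1), apply Theorem \ref{thm:main} to the densities $f_0,f_1$. By Jensen's inequality and the hypothesis on $u$,
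\begin{align*}
\log\int u&\ge h(X_t)+\E\log u(X_t)\\
&\ge h(X_t)-(1-t)h(X_0)-t\,h(X_1)-a\,\E|X_0-X_1|^2\ge0.\qedhere
\end{align*}
\end{proof}

For log-concave probability measures $\mu_0,\mu_1$, let $\delta(\mu_0,\mu_1)$ be the supremum of $h(X_{1/2})-\frac12h(X_0)-\frac12h(X_1)$ over all couplings.

\begin{lem}\label{lem:marginal}
Replacing $\mu_0,\mu_1$ by their marginals on a subspace $F$ does not increase $\delta(\mu_0,\mu_1)$.
\end{lem}

\begin{proof}
Write $X_i=(Y_i,Y_i')\in F\times F^\perp$. Take a coupling $(Y_0,Y_1)$ of the marginals with $h(Y_{1/2})>-\infty$. Given $(Y_0,Y_1)$, couple the conditional laws of $Y_0'$ and $Y_1'$ optimally. Conditioning reduces entropy, so McCann's theorem gives
\[
h(X_{1/2})-h(Y_{1/2})\ge h(Y'_{1/2}|Y_0,Y_1)\ge\tfrac12h(Y_0'|Y_0)+\tfrac12h(Y_1'|Y_1).
\]
Now use $h(Y_i'|Y_i)=h(X_i)-h(Y_i)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
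Let $\mu_0=\nu_{K_0}$, and let $\mu_1$ be the centered translate of $\nu_{K_1}$. By \eqref{eq:sets}, $\delta=\delta(\mu_0,\mu_1)\le\log R$. Choose orthonormal coordinates in which $A$ is diagonal. For a universal constant $\Lambda\ge e$ to be fixed, split the indices into
\[
J_+=\{j:\alpha_j>\Lambda\},\qquad J_-=\{j:\alpha_j<1/\Lambda\},
\]
and the remaining set $J_0$.

Let $Y_0,Y_1$ be independent, with the laws of the marginals of $\mu_0,\mu_1$ on the coordinates in $J_+$. Then $h(Y_{1/2})\ge h(Y_1)-|J_+|\log2$. By Lemma \ref{lem:marginal} and Theorem \ref{thm:kls}(2),
\[
\delta\ge\frac{h(Y_1)-h(Y_0)}2-|J_+|\log2\ge\frac14\sum_{j\in J_+}\log\alpha_j-C|J_+|\ge\frac18\sum_{j\in J_+}\log\alpha_j,
\]
provided that $\Lambda$ is large enough. The same argument applies to $J_-$, with the two measures exchanged. Hence
\begin{equation}\label{eq:outliers}
|J_+|+|J_-|\le\sum_{j\notin J_0}|\log\alpha_j|\le16\delta .
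\end{equation}

The marginals on the coordinates in $J_0$ have covariance at most $\Lambda\Id$. Apply Theorem \ref{thm:main} to them, and extend the resulting coupling to a coupling $(X_0,X_1)$ of $\mu_0,\mu_1$. With $d_j=\Vert X_{0,j}-X_{1,j}\Vert_{L^2}$, Lemma \ref{lem:marginal} gives $\sum_{j\in J_0}d_j^2\le C\delta$.

By the triangle inequality in $L^2$, $|\sqrt{\alpha_j}-1|\le d_j$. So for $j\in J_0$,
\[
|\log\alpha_j|\le Cd_j,\qquad\Vert X_{0,j}-\alpha_j^{-1/2}X_{1,j}\Vert_{L^2}\le2d_j .
\]
For $j\notin J_0$ the last norm is at most $2$. Summing the squares and using \eqref{eq:outliers} gives \eqref{eq:affine}.
\end{proof}

\begin{exmpl}\label{ex:sharp}
Let $\nu$ be the Lebesgue measure. If $K_0$ is an isotropic cube and $K_1$ is a parallel box, then $\log R=\sum_j\log\cosh(\frac14\log\alpha_j)$, which is comparable to the second term in \eqref{eq:affine}. Next, let $K_0$ be a product of $k$ isotropic squares and $K_1$ a product of $k$ isotropic discs. Then $A=\Id$, and both $\log R$ and the first term in \eqref{eq:affine} are positive constant multiples of $k$.
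\end{exmpl}

\section{Applications to functional inequalities}\label{sec:functional}

Throughout this section $\nu$ is a log-concave probability measure. We use the standard ``above the tangent'' inequality (\cite[Section 10.1.1 and Theorem 10.4.9]{AGS}). Suppose that $\dd\mu=f\dd\nu$ has finite second moment, relative entropy and Fisher information. If $\eta$ has finite second moment and $(X,X')$ is the optimal coupling of $\mu$ and $\eta$, then
\begin{equation}\label{eq:tangent}
\begin{split}
D(\mu\Vert\nu)-D(\eta\Vert\nu)&\le\E\langle\grad\log f(X),X-X'\rangle\\
&\le\W(\mu,\eta)\sqrt{I(\mu\Vert\nu)} .
\end{split}
\end{equation}
In each inequality involving the Fisher information we may assume that it is finite.

\begin{proof}[Proof of Corollary \ref{cor:HWI}]
Use the coupling of Theorem \ref{thm:main}. Write $K=c_0/\sigma^2$, $W=\W(\mu_0,\mu_1)$, $I=I(\mu_0\Vert\nu)$, $D_t=D(X_t\Vert\nu)$, and $\theta=\Vert X_0-X_1\Vert_{L^2}\ge W$. By \eqref{eq:cd} and \eqref{eq:tangent},
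\[
t(D_0-D_1)+\frac K2t(1-t)\theta^2\le D_0-D_t\le t\theta\sqrt I .
\]
Letting $t\to0$ gives $D_0-D_1\le\theta\sqrt I-K\theta^2/2$.

If $KW\ge\sqrt I$, the right side decreases in $\theta$ on $[W,\infty)$, and we may replace $\theta$ by $W$. Otherwise \eqref{eq:tangent} gives $D_0-D_1\le W\sqrt I\le\frac32W\sqrt I-KW^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:talagrand}]
We may assume that $\sigma=1$. By \eqref{eq:smoothing}, Theorem \ref{thm:brenier} applies to $\eta_0=\mu*\gamma$ and $\eta_1=\nu*\gamma$. Since $\eta_1$ is log-concave, \eqref{eq:geodesic} implies
\[
0\le D(\eta_{1/2}\Vert\eta_1)\le\tfrac12D(\eta_0\Vert\eta_1)-c\,\W^2(\eta_0,\eta_1).
\]

Let $(Y_0,Y_1)$ be the optimal coupling of $\eta_0,\eta_1$, and let $\mu_y,\nu_y$ be the conditional laws from \eqref{eq:tweedie}. Each $\nu_y$ is strongly log-concave, so it satisfies the classical inequalities $\W^2(\cdot,\nu_y)\le2D(\cdot\Vert\nu_y)\le I(\cdot\Vert\nu_y)$ (\cite{OV,Villani}). In particular $\W(\nu_y,\nu_{y'})\le|y-y'|$. Coupling the conditional laws, we obtain
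\[
\W^2(\mu,\nu)\le\E\,\W^2(\mu_{Y_0},\nu_{Y_1})\le4\,\E D(\mu_{Y_0}\Vert\nu_{Y_0})+2\,\W^2(\eta_0,\eta_1).
\]
The chain rule $D(\mu\Vert\nu)=D(\eta_0\Vert\eta_1)+\E D(\mu_{Y_0}\Vert\nu_{Y_0})$ now gives the first inequality. The second follows from the first and from \eqref{eq:tangent} with $\eta=\nu$.
\end{proof}

In Theorem \ref{thm:LSI} the covariance of $\mu$ may have large eigenvalues. We remove them by shrinking $\mu$ in the convex order, using the log-concave projection of D\"umbgen, Samworth and Schuhmacher (\cite[Theorem 2.2 and Remark 2.3]{DSS}). If $\eta$ has a density and a finite second moment, then some log-concave probability density $\rho$ maximizes $\int\log\rho\dd\eta$, and $\eta^*=\rho\dd x$ satisfies $\eta^*\preceq\eta$. Comparing $\rho$ with its normalized powers shows that $h(\eta^*)=-\int\log\rho\dd\eta\ge h(\eta)$.

\begin{lem}\label{lem:shrink}
Let $\mu,\nu$ be centered log-concave probability measures with $\Cov(\nu)\le\Id$ and $D=D(\mu\Vert\nu)<\infty$. There is a log-concave $\tilde\mu\preceq\mu$ with $\Cov(\tilde\mu)\le C\,\Id$ and $D(\tilde\mu\Vert\nu)\le2D$.
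\end{lem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_m$ be the eigenvalues of $\Cov(\mu)$ that exceed a universal constant $\Lambda$, fixed below. Let $F$ be the span of the corresponding eigenvectors. If $m=0$, take $\tilde\mu=\mu$.

Otherwise, let $\mu',\nu'$ be the marginals on $F$, and let $e^{-U}$ be the density of $\nu'$. Jensen's inequality gives $U(0)\le h(\nu')\le Cm$. Since $U(x/2)\le\frac12U(x)+\frac12U(0)$, we get $\int_Fe^{-U/2}\le2^me^{U(0)/2}$. Therefore
\[
h(\mu')\le\frac12\int U\dd\mu'+\log\int_Fe^{-U/2}\le\frac12\big(h(\mu')+D(\mu'\Vert\nu')\big)+Cm .
\]
So $h(\mu')\le D+Cm$. By Theorem \ref{thm:kls}(2), $\frac12\sum_j\log\alpha_j\le D+C_1m$, where $C_1$ is universal and does not depend on $\Lambda$. Choosing $\Lambda=2e^{2C_1}$, we have
\begin{equation}\label{eq:info}
\frac12\sum_{j=1}^m\log\Big(1+\frac{\alpha_j}\Lambda\Big)\le\frac12\sum_{j=1}^m\log\frac{2\alpha_j}\Lambda\le D .
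\end{equation}

Let $X\sim\mu$ and $Y=P_FX+\sqrt\Lambda Z$, where $P_F$ is the orthogonal projection and $Z$ is an independent standard Gaussian in $F$. By \eqref{eq:info},
\[
h(X|Y)=h(X)+h(\sqrt\Lambda Z)-h(Y)\ge h(\mu)-D .
\]
Also $\E\Cov(X|Y)\le\Cov(X-Y)\le\Lambda\Id$.

Let $S_y$ be the Brenier map from $\gamma$ to the law of $X$ given $Y=y$, which is log-concave. The average $S=\E S_Y$ is the gradient of a convex function. By \eqref{eq:truncation}, $\E\int\Vert\grad S_Y\Vert^2\dd\gamma<\infty$, so $\grad S=\E\grad S_Y$ almost everywhere. Put $\eta=S_\#\gamma$.

For $\xi\sim\gamma$ independent of $Y$, the vector $S(\xi)$ is the conditional expectation given $\xi$ of both $S_Y(\xi)$ and $S_Y(\xi)-\E[X|Y]$. Hence $\eta\preceq\mu$ and $\Cov(\eta)\le\Lambda\Id$. By \eqref{eq:cov} and the concavity of $\log\det$, we also have $h(\eta)\ge h(X|Y)$.

Take $\tilde\mu=\eta^*$. Compared with $\mu$, the integral of the potential of $\nu$ has not increased, and the entropy has dropped by at most $D$. So $D(\tilde\mu\Vert\nu)\le2D$.
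\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LSI}]
The first inequality is $x\le e^x-1$. For the second, assume that $\sigma=1$ and that both measures are centered. Write $\dd\nu=e^{-V}\dd x$ and $\dd\mu=e^{-\psi}\dd\nu$, with $V,\psi$ convex and lower semicontinuous. Both functions have affine minorants and their sum is $\mu$-integrable, so each is $\mu$-integrable. In particular $D=D(\mu\Vert\nu)$ is finite. Write $I=I(\mu\Vert\nu)$.

The convexity of $\psi$ improves \eqref{eq:tangent} to
\begin{equation}\label{eq:weakHWI}
D\le D(\eta\Vert\nu)+\W(\tilde\mu,\eta)\sqrt I\qquad\text{whenever }\tilde\mu\preceq\mu .
\end{equation}
Indeed, take $(X,X')$ as in \eqref{eq:tangent}, and couple $\tilde X\sim\tilde\mu$ optimally with $X'$. Then
\[
\langle\grad\psi(X),X'-X\rangle\le\langle\grad\psi(X),X'-\tilde X\rangle+\psi(\tilde X)-\psi(X),
\]
and $\E\psi(\tilde X)\le\E\psi(X)$.

First take $\eta=\nu$, with $\tilde\mu$ from Lemma \ref{lem:shrink}. Theorems \ref{thm:kls}(1) and \ref{thm:talagrand} give $\W^2(\tilde\mu,\nu)\le CD$. So \eqref{eq:weakHWI} yields $D\le CI$, which proves the theorem when $D\le2n$.

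Now suppose that $D>2n$. A log-concave probability density $\rho$ has entropy at most $n-\log\Vert\rho\Vert_\infty$ (\cite{BM}), so $\int(V+\psi)\dd\mu\le n+V(0)+\psi(0)$. By Jensen's inequality, $\psi(0)\le\int\psi\dd\mu$ and $V(0)\le h(\nu)$. Hence $\int V\dd\mu\le n+h(\nu)$.

Let $X\sim\mu$ and $Y\sim\nu$ be independent, and let $0<\varepsilon<1$. Let $\eta$ be the law of $(1-\varepsilon)X+\varepsilon Y$, and let $\tilde\mu\preceq\mu$ be the law of $(1-\varepsilon)X$. Then
\[
\W(\tilde\mu,\eta)\le\varepsilon\sqrt n,\qquad\int V\dd\eta\le n+h(\nu),\qquad h(\eta)\ge h(\nu)+n\log\varepsilon .
\]
So \eqref{eq:weakHWI} gives $D\le n-n\log\varepsilon+\varepsilon\sqrt{nI}$. The choice $\varepsilon=e^{2-D/n}$ yields $ne^{2D/n}\le e^4I$.
\end{proof}

\begin{exmpl}
The condition on the barycenters is needed in Theorem \ref{thm:LSI}. On $\R$, let $\dd\nu=\frac12e^{-|x|}\dd x$ and $\dd\mu=(1-a^2)e^{ax}\dd\nu$, with $0<a<1$. Then $I(\mu\Vert\nu)=a^2$, whereas
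\[
D(\mu\Vert\nu)=\frac{2a^2}{1-a^2}+\log(1-a^2)\to\infty\qquad\text{as }a\to1 .
\]
\end{exmpl}

\end{document}
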